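# The Critical Radius of an Input-Poisoning Attack on Depth-2 Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training of a single-filter convolutional ReLU network of width $k$ when an adversary may move each Gaussian input by a Euclidean distance $\rho$. Even if every output is exactly correct for the moved input, learning from $N$ samples has a threshold at $\rho\asymp(\log N)^{3/4}k^{-1/4}$. Below it, a new non-gradient algorithm converges geometrically to the true filter. Above it, the optimal error is of order $\min\{1,\rho^2/\log N\}$. Output distortions of size $\theta$ add a term of order $\theta\sqrt{k/\log N}$. We then let some of the data escape the attack, so that a number of samples linear in the filter size determines the filter exactly. We prove that efficient statistical query algorithms still cannot improve on the same error.

## 1. Introduction

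A small perturbation of a test input can change the prediction of a neural network [1]. Experiments show that small perturbations of the training inputs can spoil training itself, even when all labels remain correct [2, 3]. In noiseless regression such an attack looks powerless, since the true network still fits the poisoned data perfectly.

Karmakar, Mukherjee and Papamarkou [4] analyzed a non-gradient algorithm, Neuro-Tron, for depth-2 single-filter networks with parity-symmetric inputs. It converges geometrically when the outputs are correct, and it tolerates bounded distortions of the outputs. They left open what can be achieved when the inputs are corrupted. We answer this for the basic member of their class, with disjoint patches and Gaussian inputs.

### 1.1. Related work

The analysis in [4] rests on a parity identity of Goel, Klivans and Meka [5]. For our architecture, Brutzkus and Globerson [6] proved that gradient descent succeeds on Gaussian inputs and that fitting arbitrary data is NP-hard. Daniely and Vardi [7] proved conditional hardness for related networks with random filters. These hardness results use specially designed inputs. Our hard inputs are small displacements of Gaussian ones.

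For corrupted outputs, a single ReLU gate can be recovered exactly at attack probabilities below $1/2$ [8]. Diakonikolas, Gao, Kane, Pensia and Xie [9] recently gained a factor $\sqrt{\log N}$ in linear regression with contaminated responses by exploiting the tails of clean Gaussian covariates. Our algorithm also exploits tails, although our covariates are not clean. Clean-label insertions aimed at a test point are studied in [10]. Estimation under Wasserstein perturbations, with no requirement that labels stay correct, is studied in [11, 12].

Our computational bound uses the hidden-direction method of [13], which was extended to singular distributions in [14]. Matching moments by duality appears in [15], and hiding a clean fraction of regression data appears in [16]. The new difficulty is to match moments while keeping every output exact and every displacement small. To our knowledge, neither the critical radius nor a computational lower bound for such an attack was known.

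### 1.2. Summary of results and outline

Theorem 1 gives matching upper and lower bounds on the recovery error when every sample may be attacked. For correct outputs, it shows that the geometric convergence in [4] can be extended up to a critical radius and no further. This radius decreases with the width.

The lower bound in Theorem 1 makes two filters fit the same data, so a single unattacked sample can defeat it. Our principal result, Theorem 2, shows that efficient statistical query learners suffer the same error even when the data determine the filter.

**Outline of the paper.** Section 2 defines the model and the algorithm. Section 3 states and discusses the theorems, and Section 4 lists open questions. Appendices A and B prove Theorem 1. Appendices C and D prove Theorem 2, using lemmas from Appendix E.

## 2. Mathematical setup

An input $x=(x_1,\dots,x_k)$ consists of $k$ patches $x_j\in\mathbb R^r$, where $r\ge2$.

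**Definition 1 (Single-filter network).** With $\sigma(y)=\max\{y,0\}$, let
$$f_w(x)=\frac1k\sum_{j=1}^k\sigma(w\cdot x_j),\qquad w\in\mathbb R^r .$$

**Assumption 1.** The true filter satisfies $\|w^*\|\le1$. Clean inputs are i.i.d. $\mathcal N(0,I_{kr})$.

**Definition 2 ($(\beta,\rho,\theta)$-oracle).** For each clean input $x$, an independent coin lands heads with probability $\beta$. On tails the oracle returns $(x,f_{w^*}(x))$. On heads it returns any pair $(\tilde x,v)$ with
$$\|\tilde x-x\|\le\rho,\qquad |v-f_{w^*}(\tilde x)|\le\theta .$$

The oracle of [4] has $\rho=0$. When $\theta=0$, all outputs are correct. The budget $\rho$ covers the whole input, whose norm is about $\sqrt{kr}$. In our upper bound the oracle may see the past and the entire current batch. In our lower bounds its replies are i.i.d.

**Definition 3 (Statistical queries [17]).** An SQ algorithm with tolerance $\tau$ adaptively submits measurable functions $\phi(\tilde x,v)\in[-1,1]$. It receives $\mathbb E\phi$ up to an adversarial error of at most $\tau$.

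Let $Mx=k^{-1/2}\sum_jx_j$, so that $\|M\|=1$. Neuro-Tron averages the vectors $M\tilde x$ with weights linear in the residuals. We use exponential weights.

**Algorithm 1 (Tilted Neuro-Tron).** The inputs are a batch size $b$, a number of batches $T$ and a parameter $\lambda$. Set $w^{(0)}=0$. For $t=0,\dots,T-1$:

1. Set $\Delta=2^{-t}$ and request a fresh batch $(\tilde x^{(i)},v^{(i)})_{i\le b}$.
2. Form the probabilities $p_i\propto\exp\big(\lambda\sqrt k\,(v^{(i)}-f_{w^{(t)}}(\tilde x^{(i)}))/\Delta\big)$.
3. Set $w^{(t+1)}=w^{(t)}+\frac{2\Delta}{\lambda}\sum_ip_iM\tilde x^{(i)}$.

The total cost is $O(Tbkr)$ operations.

## 3. Probabilistic performance bounds

### 3.1. The main theorems

For $L,a>0$ define
$$\rho_*(L)=\frac{L^{3/4}}{k^{1/4}},\qquad 
\mathcal E_a(L)=\theta\sqrt{\frac kL}+\frac{\rho^2}{L}\,\mathbf 1\{\rho>a\rho_*(L)\}.$$

**Theorem 1 (Trade-off between accuracy and attack size).** There are absolute constants $c_0,c,C>0$ for which the following hold.

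1. Let $b\ge\max\{r^2,C\}$, $L=\log b\le k$ and $\lambda=c_0\sqrt L$. Suppose that $2^{-T}\ge C\mathcal E_c(L)$. Against every $(\beta,\rho,\theta)$-oracle, Algorithm 1 satisfies
$$\|w^{(T)}-w^*\|\le2^{-T}$$
with probability at least $1-Tb^{-1/5}$.

2. Let $N\ge2$ and $L=\log N\le ck$. For every estimator $\hat w$ using $N$ samples, there are a filter $w^*$ and a $(1,\rho,\theta)$-oracle such that
$$\|\hat w-w^*\|\ge c\min\{1,\mathcal E_C(L)\}$$
with probability at least $1/3$.

**Theorem 2 (The filter is determined but hard to find).** Let $\theta=0$.

1. Let $\beta<1$, $w^*\ne0$ and $N\ge C(r+\log(1/\delta))/(1-\beta)$, where $C$ is an absolute constant. For every $\rho$, with probability at least $1-\delta$, the only filter fitting all $N$ samples is $w^*$.

2. For every integer $A\ge1$ there are $c_A,C_A>0$ with the following property. Suppose that $r\ge C_A$, $k\ge C_A\log r$, and
$$\rho\ge\max\{C_A\,\rho_*(\log r),\ r^{-1/10}\},\qquad \beta\ge1-c_A\min\{1,\rho\}.$$
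For every SQ algorithm making at most $r^A$ queries of tolerance $r^{-A}$, there are a filter $w^*\neq0$, a $(\beta,\rho,0)$-oracle and valid query answers such that
$$\|\hat w-w^*\|\ge\frac14\min\Big\{1,\frac{c_A\rho^2}{\log r}\Big\}$$
with probability at least $0.99$.

**Remark 1.**

1. The error jumps at the critical radius. For $\theta=0$ there is no error floor below $c\rho_*$, whereas the floor just above $C\rho_*$ is already of order $\sqrt{L/k}$.
2. Fix $A$ and any $\rho>0$, however small, and let $k\gg\log^3r$. For a suitable constant $\beta<1$, $O(r)$ samples determine $w^*$ exactly, yet SQ algorithms of complexity $r^A$ have error $\Omega(1/\log r)$. Algorithm 1 attains this order in polynomial time.
3. A single gate has no such gap. For $k=1$, each positive output is a linear equation in $w^*$. So Gaussian elimination succeeds whenever $\theta=0$ and $\beta<1$, for every $\rho$.
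4. In our setting, the output-poisoning guarantee of [4] requires $\beta=O(1/(k\sqrt r))$. Theorem 1 with $\rho=0$ gives the optimal rate at $\beta=1$.
5. Upscaling the outer layer counters output poisoning [4]. It cannot help when $\theta=0$, because it only multiplies the outputs by a known number.

### 3.2. Sketch of the proofs

Two filters of equal norm at distance $\epsilon$ give outputs that differ by about $\epsilon/\sqrt k$. About $\epsilon k$ gates lie between their two kinks, and moving such a gate changes only one of the two outputs. A displacement of norm $\rho$ spread over these gates therefore changes the difference by $\rho\sqrt{\epsilon/k}$. To hide the difference on all $N$ samples, the oracle must cancel $\sqrt L$ standard deviations, which is possible when $\epsilon\lesssim\rho^2/L$. There are enough such gates only when $\epsilon\gtrsim\sqrt{L/k}$. The two conditions meet at $\rho_*$.

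For Theorem 2 we take $w^*=(e_1+\epsilon u)/2$ with a hidden unit vector $u$. The oracle draws a target output independently of the input. It moves gates near the kink along the known direction $e_1$, in a pattern that is orthogonal to low-degree polynomials of the hidden coordinates. This brings the true output close to the target, and a further small move makes them equal. A bounded reweighting then cancels the remaining low-degree signal, including that of the unattacked samples. Gaussian isoperimetry converts this reweighting into one more small displacement.

### 3.3. Consequences for the prediction risk

The lower bounds also apply to improper learners. We have $\mathbb E[f_w(x)Mx]=w/(2\sqrt k)$. Given any square-integrable predictor $F$, put $\hat w=2\sqrt k\,\mathbb E[F(x)Mx]$. Bessel's inequality gives
$$\mathbb E\big(F(x)-f_{w^*}(x)\big)^2\ge\frac{\|\hat w-w^*\|^2}{4k}.$$
For comparison, the variance of $f_{w^*}(x)$ is at most $1/k$.

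## 4. Conclusion

We have determined, up to constants, how much input poisoning a wide single-filter network can tolerate, and shown that a small clean fraction does not help efficient SQ learners. Three questions remain. First, Theorem 2 takes $\beta$ close to $1$, and we have not determined the complexity as a function of $\beta$. Second, its lower bound covers only SQ algorithms, and a cryptographic version would be of interest. Third, the critical radius is unknown for overlapping patches.

## Appendix A. Proof of Theorem 1, part 1

Fix $w$ with $\|w-w^*\|\le\Delta\le1$ and put $u=(w^*-w)/\Delta$. For a patch $y$ and an input $x$, define
$$d(y)=\frac{\sigma(w^*\cdot y)-\sigma(w\cdot y)}{\Delta},\qquad R(x)=\frac1{\sqrt k}\sum_jd(x_j).$$

**Lemma 1.** Let $D=\min\{\rho\Delta^{-1/2},\rho^{2/3}k^{1/6}\}$. There is a function $g$ with $0\le g(y)\le|u\cdot y|$ and $\sqrt k\,\mathbb Eg(x_1)\le3D$ such that, whenever $\|\tilde x-x\|\le\rho$,
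$$|R(\tilde x)-R(x)|\le\rho+D+k^{-1/2}\textstyle\sum_jg(x_j).$$

*Proof.* If $\rho=0$ or $w^*=0$, take $g=0$. Otherwise put $s=w^*\cdot y/\|w^*\|$, $z=u\cdot y$ and $\Delta'=\Delta/\|w^*\|\ge\Delta$. Then
$$d(y)=F(s,z):=\sigma(s/\Delta')-\sigma(s/\Delta'-z).$$
The function $F$ is $1$-Lipschitz in $z$. As a function of $s$, it is $1/\Delta'$-Lipschitz, lies between $0$ and $z$, and is constant on each side of $[-\Delta'|z|,\Delta'|z|]$. Set $\mu=\sqrt kD/\rho^2$ and
$$g(y)=\sup_{a\in\mathbb R}\big(|F(s+a,z)-F(s,z)|-\mu a^2\big)\in[0,|z|].$$
Then $|d(\tilde y)-d(y)|\le\|\tilde y-y\|+\mu\|\tilde y-y\|^2+g(y)$. Summing over patches gives the bound on $R$.

Let $\varrho$ be the norm of the projection of $y$ on a plane containing $w^*$ and $u$, and let $G=\min\{\varrho,1/(\mu\Delta'^2)\}$. A positive term in the supremum requires $\mu a^2<\min\{|z|,|a|/\Delta'\}$ and $|s|\le\Delta'|z|+|a|$. The first condition forces this minimum to be at most $G$. Hence
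$$g\le G\,\mathbf 1\{|s|\le\Delta'\varrho+\sqrt{G/\mu}\}.$$
Rotational invariance gives $\Pr(|s|\le t\mid\varrho)\le t/\varrho$. Therefore
$$\mathbb E[g\mid\varrho]\le G\Delta'+\sqrt{G/\mu}\le2\min\{1/(\mu\Delta'),\sqrt{\varrho/\mu}\}.$$
Since $\mathbb E\sqrt\varrho\le2^{1/4}$, we get $\sqrt k\,\mathbb Eg\le3\min\{\sqrt k/(\mu\Delta),\sqrt{k/\mu}\}$. One of the two entries equals $D$. ∎

*Proof of part 1.* It suffices to show that one iteration with $\Delta\ge C\mathcal E_c(L)$ reduces the error to $\Delta/2$, except with probability $b^{-1/5}$. We choose $c_0$ small first, and then $c$ small and $C$ large. In particular $\lambda\ge40$.

By Lemma 1, the observed quantity $\sqrt k(v-f_w(\tilde x))/\Delta$ differs from $R(x)$ by at most
$$\Omega(x)=\theta\sqrt k/\Delta+\rho+D+k^{-1/2}\textstyle\sum_jg(x_j).$$
The first term is at most $\sqrt L/C$. If $\rho>c\rho_*$, then $\rho,D\le\sqrt{L/C}$. Otherwise $\rho\le c\sqrt L$ and $D\le c^{2/3}\sqrt L$. In both cases $\mathbb E\Omega\le\lambda/512$.

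Define $W^\pm=\exp(\lambda(R-\mathbb ER\pm\Omega))$ and $\kappa=\lambda/\sqrt k\le c_0$. If $V$ has sub-Gaussian norm $O(1)$, then
$$\log\mathbb Ee^{\kappa V}=\kappa\mathbb EV+\tfrac12\kappa^2\operatorname{Var}V+O(\kappa^3).$$
We have $\mathbb Eg\le\kappa$, so $\mathbb Eg^2\le(\mathbb Eg\,\mathbb Eg^3)^{1/2}=O(\kappa^{1/2})$. Symmetry gives $\mathbb E[d(y)y]=u/2$, as in [5]. Applying the expansion to each patch, for any unit vector $\nu$,
$$\log\mathbb EW^-=-\lambda\mathbb E\Omega+\tfrac{\lambda^2}2\operatorname{Var}d+O(\kappa^{1/4}\lambda^2),$$
$$\log\mathbb E\big[W^+e^{\lambda\nu\cdot Mx/8}\big]=\lambda\mathbb E\Omega+\tfrac{\lambda^2}2\Big(\operatorname{Var}d+\tfrac{u\cdot\nu}8+\tfrac1{64}\Big)+O(\kappa^{1/4}\lambda^2).$$
Put $X=Mx-\lambda u/2$. Since $\sigma(t)\le e^{\lambda t/8}$,
$$\frac{\mathbb E[W^+\sigma(\nu\cdot X-\lambda/8)]}{\mathbb EW^-}\le\exp\Big(\lambda^2\big(\tfrac1{256}-\tfrac1{128}+O(c_0^{1/4})\big)\Big)\le1. \tag{1}$$

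The same expansion gives $\mathbb E(W^\pm)^4\le e^{O(\lambda^2)}$, and Jensen's inequality gives $\mathbb EW^-\ge e^{-\lambda^2}$. Consider the batch average of the numerator in (1). By symmetrization and contraction [18], the supremum over $\nu$ of its deviation from its mean has expectation at most
$$4\big(\mathbb E[(W^+)^2\|X\|^2]/b\big)^{1/2}\le e^{O(\lambda^2)}\sqrt{r/b}.$$
By the Markov and Chebyshev inequalities, except with probability $b^{O(c_0^2)-1/4}\le b^{-1/5}$,
$$\frac1b\sum_iW_i^-\ge\tfrac12\mathbb EW^-,\qquad \sup_\nu\frac1b\sum_iW_i^+\sigma(\nu\cdot X_i-\lambda/8)\le2\mathbb EW^-.$$

This event involves only the clean inputs. Whatever the oracle does, $p_i\le W_i^+/\sum_lW_l^-$. So on this event $\|\sum_ip_iX_i\|\le\lambda/8+4$, and
$$\Big\|\sum_ip_iM\tilde x^{(i)}-\frac{\lambda u}2\Big\|\le\frac\lambda8+4+\rho\le\frac\lambda4 .$$
The new error is $2\Delta/\lambda$ times the left side. ∎

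## Appendix B. Proof of Theorem 1, part 2

For $\epsilon\le1$ let $w_\pm=(e_1\pm\epsilon e_2)/2$. Write $s_j,z_j$ for the first two coordinates of $x_j$, and put
$$D(x)=2k(f_{w_+}(x)-f_{w_-}(x))=\sum_j\big[\sigma(s_j+\epsilon z_j)-\sigma(s_j-\epsilon z_j)\big].$$
The summands are independent, symmetric and bounded by $2\epsilon|z_j|$. With $H^2=2\log(12N)\le10L$, we have $|D|\le2\epsilon H\sqrt k$ except with probability $1/(6N)$.

*Output attack.* Take $\epsilon=\min\{1,2\theta\sqrt k/H\}$. On the event above, the oracle can report $(f_{w_+}(x)+f_{w_-}(x))/2$ under either filter.

*Input attack.* Suppose that $\rho>C\rho_*$, and take $\epsilon=\min\{1,\rho^2/(13H)^2\}$. For $C$ large and $c$ small, $\epsilon\ge160H/\sqrt k$. Let
$$J=\{j:|s_j|\le\epsilon/2,\ z_j\ge1\}.$$
Then $\mathbb E|J|\ge0.06\,\epsilon k$ and $\epsilon k\ge(160H)^2$. By a Chernoff bound, $|J|\ge\epsilon k/40$ except with probability $1/(12N)$.

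The oracle subtracts $D/|J|$ from $s_j$ for each $j\in J$. Each move is at most $80H/\sqrt k\le\epsilon/2$, so the summand equals $s_j+\epsilon z_j$ throughout the move. Thus $D(\tilde x)=0$, and the correct output is the same under both filters. The displacement is $|D|/\sqrt{|J|}\le13H\sqrt\epsilon\le\rho$.

In both attacks, exceptional inputs are left alone. With probability at least $3/4$, all $N$ replies coincide under $w_+$ and $w_-$. For one of the two filters, the error is then at least $\epsilon/2$ with probability at least $3/8$. We use the attack with the larger $\epsilon$. ∎

## Appendix C. Proof of Theorem 2, part 1

A sample is unattacked and has a positive output with probability at least $(1-\beta)/2$. So with probability $1-\delta$ there are $r+1$ such samples. Conditionally on their indices, their inputs are independent and have densities.

A filter fitting a positive output $v$ satisfies $w\cdot\sum_{j\in I}x_j=v$ for some nonempty $I$. Almost surely, each of these hyperplanes cuts a given affine subspace of positive dimension in codimension one. By induction, only finitely many filters fit the first $r$ samples.

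Let $w\neq w^*$ be one of them. On $\{f_{w^*}>0\}$, the function $k(f_w-f_{w^*})$ agrees piecewise with finitely many linear forms in $x$. Each form is nonzero, since a patch active for $w^*$ has coefficient $w-w^*$ or $-w^*$. Hence the next sample excludes $w$ almost surely. ∎

## Appendix D. Proof of Theorem 2, part 2

### D.1. Parameters and coordinates

We write $\gamma$ for standard Gaussian measure in any dimension, and $\|\cdot\|_q$ for the $L^q(\gamma)$ norm. With a large absolute constant $C_0$, set
$$L=\log r,\quad m=48A,\quad H=C_0\sqrt{AL},\quad\delta=r^{-2A},$$
$$\epsilon=\min\{1,c_A\rho^2/L\},\qquad\ell=\lceil\zeta\epsilon k\rceil .$$
Let $K=K(m)$ be the constant of Lemma 2. We choose $\zeta$ small in terms of $m$, then $c_A$ small, and then $C_A$ large. The notation $O_m$ hides constants depending only on $m$.

The hypotheses give $r^{-1/4}\le\epsilon\le\min\{1,\rho^2\}$. They also make $\epsilon\sqrt{k/L}$, and hence $\epsilon k/L$, as large as we wish. In particular $\ell\le2\zeta\epsilon k$ and $H\le\sqrt k$.

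For a unit vector $u\perp e_1$, let $w_u=(e_1+\epsilon u)/2$. The oracle will change only the coordinates $s_j=e_1\cdot x_j$ and $z_j=u\cdot x_j$. With $\omega_j=s_j/\epsilon$ and $Z\sim\mathcal N(0,1)$, define
$$\psi(\omega,z)=\sigma(\omega+z)-\mathbb E\sigma(\omega+Z),\qquad\Psi(s,z)=k^{-1/2}\sum_j\psi(\omega_j,z_j).$$
Given $s$, the output $f_{w_u}(x)$ is an invertible affine function of $Y=\Psi(s,z)$, and this function does not depend on $u$. For each $s$, the function $\Psi(s,\cdot)$ is $1$-Lipschitz with Gaussian mean zero. It therefore has sub-Gaussian norm $O(1)$.

Call $s$ *regular* if at least $\ell$ of its coordinates lie in $[-\epsilon,\epsilon]$ and at least $k/10$ exceed $1$. By Chernoff bounds this has probability at least $1-\delta$. Call $(s,z)$ *steep* if at least $k/25$ indices have $s_j>1$ and $z_j\ge0$. Put $n=k^{-1/2}(1,\dots,1)$ and write $z=z^\perp+gn$ with $g=n\cdot z$. At a steep point,
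$$t\mapsto\Psi(s,z+tn)\ \text{ has slope at least }1/25\text{ for }t\ge-\sqrt k. \tag{2}$$

Let $\nu_0$ be the law of an independent pair $(s,Y)$, where $s$ is Gaussian conditioned on being regular and $Y$ has density proportional to $e^{-|Y|}$ on $[-H,H]$.

### D.2. Steering the output toward a target

Draw $(s,Y)\sim\nu_0$ and an independent $z\sim\gamma$. Let $J$ be the first $\ell$ indices with $|s_j|\le\epsilon$. Given $J$ and the other coordinates, the $\omega_j$ with $j\in J$ are i.i.d. Their density $\pi$ is proportional to $e^{-\epsilon^2\omega^2/2}$ on $[-1,1]$, so $0.3\le\pi\le1$.

Let $\Psi_0$ be the part of the sum $\Psi$ over $j\notin J$, and let $\bar\Psi_0$ be its value clipped to $[-H,H]$. Put
$$a=\frac{\sqrt k}{\ell}(Y-\bar\Psi_0),\qquad\text{so that}\qquad|a|\le\frac{2H\sqrt k}{\ell}\le\frac1{2K}.$$
Take $h$ from Lemma 2. For $j\in J$, move $\omega_j$ by the increasing map that carries $\pi$ to the density $\pi(\omega)(1+ah(\omega,z_j))$. The two distribution functions differ by at most $K|a|$, so $\omega_j$ moves by at most $4K|a|$. The displacement of $s$ is at most
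$$4K|a|\epsilon\sqrt\ell\le8KH\sqrt{\epsilon/\zeta}\le\rho/4. \tag{3}$$

This move preserves $J$, $a$ and regularity. From now on $s$ denotes the moved vector. The triple $(s,Y,z)$ has density
$$\prod_{j\in J}\big(1+ah(\omega_j,z_j)\big) \tag{4}$$
with respect to $\nu_0\otimes\gamma$. The number $a$ does not depend on $(z_j)_{j\in J}$, so we can integrate over these coordinates first and apply Lemma 2(ii). It follows that $(s,Y)$ still has law $\nu_0$. It also follows that the conditional law $Q^0_{s,Y}$ of $z$ has the same moments as $\gamma$ up to degree $4m$.

### D.3. Making the output exact

Fix $(s,Y)$. Under $Q^0_{s,Y}$, the coordinates outside $J$ are standard Gaussian. Given them, the coordinates in $J$ are independent and centered, with $\gamma$-densities at most $2$. By Lemma 2(iii), $\psi(\omega_j,z_j)$ has conditional mean $a$ for $j\in J$. Since $|\psi(\omega,z)|\le|z|+1$, the variable
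$$\Xi=k^{-1/2}\sum_{j\in J}(\psi(\omega_j,z_j)-a)$$
has sub-Gaussian norm $O(\sqrt{\ell/k})$. The variables $g$ and $\Psi_0$ have sub-Gaussian norm $O(1)$. Hence the event
$$G=\big\{(s,z)\text{ steep},\ |\Psi_0|\le H,\ |g|\le H,\ |\Xi|\le H\sqrt{\ell/k}\big\}$$
has $Q^0_{s,Y}$-probability at least $1-\delta$.

On $G$ we have $\Psi(s,z)=Y+\Xi$. By (2), there is a unique $t$ with
$$\Psi(s,z+tn)=Y,\qquad|t|\le25|\Xi|\le\min\{H,\rho/4\}. \tag{5}$$
Let $Q_{s,Y}$ be the law of $z+tn$ given $G$, and let $Q=\nu_0(ds,dY)\,Q_{s,Y}(dz)$. Under $Q$ we have $Y=\Psi(s,z)$, so we regard $Q$ as a law of $(s,z)$. By (3) and (5), it can be coupled with $\gamma$ at distance at most $\rho/2$, except with probability $3\delta$.

Let $p(z)$ be a polynomial of degree at most $m$, and put $\iota=\sqrt{\zeta\epsilon}+\sqrt\delta$. The Hermite expansion gives $\|\partial_n^ip\|_2\le m^{i/2}\|p\|_2$. Taylor's formula, Cauchy–Schwarz and the moment matching of $Q^0_{s,Y}$ give
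$$\mathbb E_{Q^0_{s,Y}}\big|p(z+tn)\mathbf 1_G-p(z)\big|\le\sum_{i=1}^m\frac{(\mathbb E|25\Xi|^{2i})^{1/2}}{i!}\|\partial_n^ip\|_2+\sqrt\delta\|p\|_2=O_m(\iota)\|p\|_2 .$$
Hypercontractivity [19] gives $\|p\|_4\le3^{m/2}\|p\|_2$. By Hölder's inequality and moment matching, $\mathbb E_{Q^0_{s,Y}}|p|\ge\|p\|_2^3/\|p\|_4^2\ge3^{-m}\|p\|_2$. Since $\iota$ is small,
$$|Q_{s,Y}(p)-\gamma(p)|\le O_m(\iota)\|p\|_2,\qquad Q_{s,Y}(|p|)\ge\tfrac12\,3^{-m}\|p\|_2 . \tag{6}$$

### D.4. The unattacked samples

Let $\Gamma$ be the Gaussian law of $(s,z)$ conditioned on regularity, steepness, $|\Psi|\le H$ and $|g|\le H$. It is within $2\delta$ of $\gamma$ in total variation. With $Y=\Psi(s,z)$, we write it as $\nu_0(ds,dY)\,\Gamma_{s,Y}(dz)$ for unnormalized measures $\Gamma_{s,Y}$, obtained as follows.

For fixed $(s,z^\perp)$, the admissible values of $g$ form an interval on which $\Psi$ has slope at least $1/25$. We change variables from $g$ to $Y$ on this interval. The density of $Y$ under $\nu_0$ is at least $e^{-|Y|}/2$, and $|Y|\le|\Psi(s,z^\perp)|+|g|$. Hence, for every $\phi\ge0$,
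$$\Gamma_{s,Y}(\phi)\le O(1)\,\mathbb E_{z^\perp\sim\gamma}\Big[e^{|\Psi(s,z^\perp)|}\sup_ge^{|g|-g^2/2}\phi(z^\perp+gn)\Big]. \tag{7}$$
The factor $e^{|\Psi(s,z^\perp)|}$ has $L^2$ norm $O(1)$, because $|\Psi(s,z^\perp)|\le|\Psi(s,z)|+|g|$. Expand $p$ in Hermite polynomials of $g$, each of which is bounded after multiplication by $e^{|g|-g^2/2}$. Cauchy–Schwarz then gives
$$\Gamma_{s,Y}(|p|)\le O_m(1)\|p\|_2 . \tag{8}$$

### D.5. Matching the moments exactly

Consider the functions $p_{s,Y}(z)$ that are polynomials of degree at most $m$ in $z$, with bounded measurable coefficients in $(s,Y)$. Put $p^\circ=p-\gamma(p_{s,Y})$ and
$$\Lambda(p)=-\int\Big[Q_{s,Y}(p^\circ)+\frac{1-\beta}\beta\,\Gamma_{s,Y}(p^\circ)\Big]d\nu_0 .$$
By (6), (8) and the choice of constants,
$$|\Lambda(p)|\le O_m(\iota+1-\beta)\,\|p\|_{L^1(Q)}\le\eta\|p\|_{L^1(Q)},\qquad\eta:=\tfrac16\min\{1,\rho\}.$$
The Hahn–Banach theorem gives a function $\chi$ with $|\chi|\le\eta$ and $\mathbb E_Q[\chi p]=\Lambda(p)$ for all such $p$. Taking $p$ constant in $z$ shows that $Q_{s,Y}(\chi)=0$ almost surely. Therefore
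$$P=(1-\beta)\Gamma+\beta(1+\chi)Q$$
is a probability measure, and $\mathbb E_Pp^\circ=0$ for all $p$.

With $B=r^{1/3}$, almost every conditional law $P_{s,Y}$ has three properties.

- **(a)** Its moments up to degree $m$ are those of $\gamma$.
- **(b)** It is supported on $g^2\le4H^2\le B$.
- **(c)** Its $z^\perp$-marginal has a $\gamma$-density $F$ with $\|F\|_2\le e^B$.

To check (c), note that $P_{s,Y}\le\Gamma_{s,Y}+2Q_{s,Y}$. By (7), the first term contributes $O(1)$ to the norm. For the second, the move (5) preserves $z^\perp$, and conditioning on $G$ at most doubles densities. The squared norm of the density (4) is at most
$$\exp(K^2\ell\max a^2)\le\exp\big(4K^2H^2/(\zeta\epsilon)\big).$$
This is $e^{o(B)}$ because $\epsilon\ge r^{-1/4}$.

### D.6. The oracle and the query bound

Take the coupling of $\gamma$ with $Q$ from D.3, and reweight it by $1+\chi$ evaluated at the second point. Its second marginal becomes $(1+\chi)Q$. Its first marginal has a $\gamma$-density in $[1-\eta,1+\eta]$. Composing with the coupling of Lemma 3, we couple $\gamma$ with $(1+\chi)Q$ at distance at most $\rho/2+3\eta\le\rho$, except with probability $4\delta$.

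On heads, the oracle samples new coordinates $(s,z)$ from this coupling, given the clean ones. It cancels the move if its length exceeds $\rho$. It always reports the correct output. This is a $(\beta,\rho,0)$-oracle.

Let $P_u$ be the law of a correctly labelled sample with $(s,z)\sim P$ and all other coordinates independent standard Gaussian. The oracle's reply is within $4\delta\le r^{-A}/2$ of $P_u$ in total variation. Let $P_0$ have the same law of $(s,Y)$, with the components of the patches orthogonal to $e_1$ standard Gaussian and independent of $(s,Y)$. The law $P_0$ does not depend on $u$.

Draw $u$ uniformly. Answer each query by its $P_0$-mean when that answer is valid, and by its true mean otherwise. Fix the algorithm's coins, and consider the $r^A$ queries it makes when all answers are $P_0$-means. By Lemma 4 and a union bound, all those answers are valid except with probability $O(r^{-A})$. In that case the output is a fixed vector $\hat w$.

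If $w_u$ and $w_{u'}$ are both within $\epsilon/4$ of $\hat w$, then $u\cdot u'\ge1/2$. So such directions have measure $e^{-\Omega(r)}$. Averaging over the coins gives one $u$ for which the error exceeds $\epsilon/4$ with probability at least $0.99$. ∎

## Appendix E. Lemmas for Theorem 2

**Lemma 2.** There is $K=K(m)$ such that, for every density $0.3\le\pi\le1$ on $(-1,1]$, some measurable $h$ with $|h|\le K$ satisfies:

- (i) $\int h(\omega,z)\pi(\omega)\,d\omega=0$ for all $z$;
- (ii) $\mathbb E[h(\omega,Z)Z^i]=0$ for all $\omega$ and $0\le i\le4m$;
- (iii) $\mathbb E[h(\omega,Z)\sigma(\omega+Z)]=1$ for all $\omega$.

*Proof.* For $\omega\in[0,1]$, the functions $1,z,\dots,z^{4m},\sigma(\omega+z),\sigma(\omega-1+z)$ are linearly independent on $[-2,2]$, since the last two have distinct interior kinks. Their Gram matrix for $\gamma$ restricted to $[-2,2]$ is continuous in $\omega$, so its inverse is uniformly bounded. Hence a uniformly bounded linear combination $G_\omega$, extended by zero, is orthogonal to the monomials and satisfies
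$$\mathbb E[G_\omega(Z)\sigma(\omega+Z)]=\pi(\omega),\qquad\mathbb E[G_\omega(Z)\sigma(\omega-1+Z)]=-\pi(\omega-1).$$
For $\omega\in(0,1]$, set $h(\omega,\cdot)=G_\omega/\pi(\omega)$ and $h(\omega-1,\cdot)=-G_\omega/\pi(\omega-1)$. ∎

**Lemma 3.** Let $\eta\le1/2$, and let the probability measure $\mu$ have a $\gamma$-density in $[1-\eta,1+\eta]$. Then $\mu$ and $\gamma$ can be coupled at distance at most $3\eta$ almost surely.

*Proof.* By Strassen's theorem [20], it suffices to show that $\mu(S)\le\gamma(S^{3\eta})$ for every closed $S$, where $S^t$ is the closed $t$-neighbourhood. Write $\gamma(S)=\Phi(y)$, with $\Phi$ the normal distribution function. Gaussian isoperimetry [18] gives $\gamma(S^{3\eta})\ge\Phi(y+3\eta)$.

The log-odds of $\mu(S)$ exceed those of $\Phi(y)$ by at most $\log\frac{1+\eta}{1-\eta}\le2.2\eta$. The log-odds of $\Phi$ have derivative at least $\Phi'(y)/\Phi(-|y|)\ge\sqrt{2/\pi}>0.79$. So $\mu(S)\le\Phi(y+3\eta)$. ∎

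**Lemma 4.** For every query $\phi$ and uniformly random $u$,
$$\Pr_u\big(|P_u(\phi)-P_0(\phi)|>r^{-A}/2\big)=O(r^{-2A}).$$

*Proof.* Fix $(s,Y)$. Let $a_i$ be the sum of the squared $P_{s,Y}$-means of the orthonormal Hermite polynomials of degree $i$, and put $S(\tau)=\sum_ia_i\tau^i$. By (a), $a_0=1$ and $a_1=\dots=a_m=0$.

Let $U_\tau$ be the Gaussian noise operator, and let $\mathcal M_\tau$ be its Mehler kernel with respect to $\gamma$. For $0\le\tau<1$, we have $S(\tau)=\mathbb E\mathcal M_\tau(z,z')$ for independent $z,z'\sim P_{s,Y}$. The kernel factorizes over $g$ and $z^\perp$. By (b), the first factor is at most
$$(1-\tau^2)^{-1/2}e^{\tau(g^2+g'^2)/2}\le(1-\tau^2)^{-1/2}e^{B\tau}.$$
By hypercontractivity [19], Hölder's inequality and (c), the second factor has mean
$$\|U_{\sqrt\tau}F\|_2^2\le\|F\|_{1+\tau}^2\le\|F\|_2^{4\tau}\le e^{4B\tau}.$$
Thus $S(\tau)\le(1-\tau^2)^{-1/2}e^{5B\tau}$.

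For fixed $u$ and uniform $u'$, the variable $\tau=|u\cdot u'|$ has density at most $\sqrt r(1-\tau^2)^{(r-4)/2}$. When $\tau\le r^{-5/12}$,
$$S(\tau)-1\le(B\tau)^mS(1/B)=O(r^{-m/12}).$$
For larger $\tau$, the product of $S$ and the density is at most $\sqrt r\,e^{5B\tau-(r-5)\tau^2/2}\le\sqrt r\,e^{-r^{1/6}/4}$. Hence
$$\mathbb E_{u'}\big[S(|u\cdot u'|)-1\big]=O(r^{-4A}). \tag{9}$$

Let $V$ be a set of directions of measure $q>0$, and let $P_V$ be the average of $P_u$ over $u\in V$. For $\kappa<1$, define $P_V^\kappa$ in the same way after replacing $z$ by $\kappa z+\sqrt{1-\kappa^2}\,z''$, with $z''$ an independent Gaussian vector and $(s,Y)$ unchanged. Hermite orthogonality and (9) bound its chi-square divergence from $P_0$ by
$$\mathbb E_{u,u'\in V}\,\mathbb E_{s,Y}\big[S(\kappa^2\,u\cdot u')-1\big]=O(r^{-4A}/q).$$
As $\kappa\to1$, the measure $P_V^\kappa$ converges weakly to $P_V$. Total variation is lower semicontinuous under weak convergence, so
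$$|P_V(\phi)-P_0(\phi)|^2=O(r^{-4A}/q).$$
Taking $V=\{u:\pm(P_u(\phi)-P_0(\phi))>r^{-A}/2\}$ for each sign gives $q=O(r^{-2A})$. ∎
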